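\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Unsaturated dirty derivatives]{Unsaturated dirty derivatives for nonlinear output feedback: noise exponents and regions of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Start-up and measurement noise make dirty derivatives peak as their bandwidth $\sigma$ grows. We determine two limits of linear, unsaturated feedback from dirty derivatives on nonlinear plants.

The first concerns smooth control-affine plants that are exponentially stabilized by linear feedback of output derivatives of order below the relative degree. We compute from Lie brackets an integer or half-integer $\kappa$ such that, with initially settled filters and $\eps\sigma^\kappa$ small, noise of amplitude $\eps$ perturbs the output by $O(\eps+\eps^2\sigma^{2\kappa}+1/\sigma)$ for all time. This requires a completeness condition, which is automatic in controller form. For analytic plants with observable linearization and surjective highest-order gain, the exponent is sharp. The admissible noise is then independent of the bandwidth exactly when certain vector fields commute.

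The second concerns scalar integrator chains whose matched nonlinearity is bounded by a sum of convex functions of the individual states. A one-parameter dirty-derivative controller handles every centered box of initial states that any linear time-invariant controller handles for this class, up to a factor depending only on the order. This gives a necessary and sufficient growth condition for semiglobal stabilization of the class by linear time-invariant output feedback.
\end{abstract}

\maketitle

\section{Introduction}

Many feedback laws call for derivatives of a measured signal. The simplest way to supply them is to use dirty derivatives, that is, derivatives passed through a low-pass filter of bandwidth $\sigma$. They need no model, and they are standard in PID control and in robotics \cite{Loria}. Marchi, Fraile and Tabuada \cite{MFT} proved that, for linear plants in controller form and large $\sigma$, dirty derivatives of any order can replace the state in a stabilizing linear feedback. They also treated an unknown control gain, with feedback linearizable plants in mind, and their simulations indicate good behavior under measurement noise.

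The obstacle to a nonlinear theory is peaking. A jump or a noise of size $\eps$ in the measurement can produce a signal of size $\eps\sigma^\nu$ in the dirty derivative of order $\nu$. Since the work of Esfandiari and Khalil \cite{EK}, the usual remedy has been to saturate the feedback, and the nonlinear separation principles \cite{TP,AK99} rest on this device. Other derivative-free designs use nonlinear time-varying gains \cite{SB}. With noise, the general closed-loop estimates require $\eps\sigma^\nu$ to be small \cite{AK09}. Prasov and Khalil \cite{PK} showed that the output can be far less sensitive than this suggests, for linear plants and for a special class of nonlinear ones. As for large initial states, Qian \cite{Qian} gave growth conditions that suffice for semiglobal stabilization by linear output feedback. Mazenc, Praly and Dayawansa \cite{MPD} found the growth rates at which \emph{global} output feedback stabilization of an integrator chain can fail.

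We ask how much noise, and how large an initial state, the unsaturated linear controller of \cite{MFT} can withstand on a nonlinear plant $\dot x=f(x)+\sum_a g_a(x)u_a$.

Theorem~\ref{th:main} answers the first question for multivariable plants, which may have unstable zero dynamics. Suppose that the feedback uses derivatives up to an order $\nu$ below the relative degree, and let $\ell$ be the first index for which some bracket $[g_a,\mathrm{ad}_f^{\ell}g_b]$ is not identically zero. Under the completeness and nondegeneracy assumptions of Section~\ref{sec:problem}, and with initially settled filters, the critical noise amplitude of an analytic plant is
\[
\sigma^{-\kappa},\qquad \kappa=\max\Bigl\{0,\ \nu-\frac{\ell+1}{2}\Bigr\}.
\]
The exponent is always smaller than $\nu$, and it does not depend on the shape of the filters. It vanishes for linear plants and for single-input PD control. When it vanishes, the region of attraction does not shrink to a point as $\sigma$ grows, even if the filters start from rest. When it is positive, the plant rectifies the noise into a drift along a Lie bracket.

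Theorem~\ref{th:roa} answers the second question for scalar integrator chains with a separable convex bound on the nonlinearity. Up to a factor depending only on the order of the plant, no linear time-invariant (LTI) controller handles a larger box of initial states than a dirty-derivative controller with one tuning parameter. In particular, the growth rates of \cite{MPD} are also the exact limit of \emph{semiglobal} stabilization of these classes by LTI feedback. Sufficient conditions of this kind are known \cite{Qian}. The contribution here is the converse for all LTI controllers and the matching size of the region.

Several tools are borrowed. The change of variables behind Theorem~\ref{th:main} is Goh's \cite{Goh}. The role of commuting vector fields in systems with differentiated or irregular inputs is classical \cite{FW,Sussmann,DR}, and it is closely related to linearization by output injection \cite{KI}. Drifts along brackets appear in averaging \cite{KJ} and as obstructions to controllability \cite{BM}. Here these ideas have to work inside a feedback loop that also differentiates the peaks of the plant, uniformly in the bandwidth and over infinite time. The use of Jensen's inequality in Theorem~\ref{th:roa} follows Kaplan's blow-up argument \cite{Kaplan}.

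\section{Preliminaries}

We write $D$ for the time derivative, $\partial$ for the Jacobian, and $\norm{\cdot}$ for the essential supremum over time. Throughout, $\sigma\ge1$. The dirty derivative of order $k$ of a measured signal $y_{\mathrm m}$ is
\begin{equation}\label{eq:dd}
\widehat y_k=D^k\Lambda_k\,y_{\mathrm m},
\end{equation}
where $\Lambda_k$ is the causal filter with transfer function $F_k(s/\sigma)$. The \emph{standard} choice is $F_k(s)=(1+s)^{-k}$. Unless we specify this choice, $F_k$ may be any stable rational function of relative degree at least $k$ with $F_k(0)=1$. This includes the prefiltered version $F_k(s)=(1+s)^{-k-1}$ of \cite{MFT} and high-gain observers that contain no model of the plant. By scaling, there is $M$ independent of $\sigma$ such that
\begin{equation}\label{eq:filter}
\norm{D^j\Lambda_kw}\le M\sigma^j\norm{w}\quad(0\le j\le k),\qquad
\Lambda_k=1+\sigma^{-1}D\widetilde\Lambda_k .
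\end{equation}
Here $\widetilde\Lambda_k$ is the filter associated with $(F_k(s)-1)/s$. It is stable and strictly proper, and its gain does not depend on $\sigma$.

For vector fields $X,Y$ we set $[X,Y]=(\partial Y)X-(\partial X)Y$. We write $L_X$ for the Lie derivative and $\exp(tX)$ for the flow. The pullback of $Y$ by a local diffeomorphism $\Psi$ is $\Psi^*Y=(\partial\Psi)^{-1}Y\circ\Psi$, and
\begin{equation}\label{eq:pull}
\frac{d}{dt}\exp(tX)^*Y=\exp(tX)^*[X,Y].
\end{equation}

\section{Problem Statement}\label{sec:problem}

We consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x)+G(x)u,\qquad y=h(x),
\end{equation}
with $x\in\R^N$, $u\in\R^m$ and $y\in\R^p$. The maps $f$, $G=[g_1\ \cdots\ g_m]$ and $h$ are $C^\infty$, with $f(0)=0$ and $h(0)=0$. We put $h_k=L_f^kh$ and denote the linearization at the origin by $(A,B,C)$. The main special case is the \emph{controller form}
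\begin{equation}\label{eq:cf}
y^{(n)}=\phi(x)+\Gamma(x)u,\qquad x=(x_1,\dots,x_n)=(y,\dots,y^{(n-1)}),
\end{equation}
where $n\ge2$, $p=m$, and $\Gamma(x)$ is invertible for every $x$.

Fix an integer $\nu\ge1$ and gain matrices $K_0,\dots,K_\nu$. We assume the following.
\begin{enumerate}
\item[(A1)] $L_{g_a}h_k=0$ for all $a$ and all $k<\nu$. Thus $y^{(k)}=h_k(x)$ for $k\le\nu$.
\item[(A2)] The ideal feedback $u=\sum_{k=0}^\nu K_kh_k(x)$ makes the origin locally exponentially stable.
\end{enumerate}
Let $\mathcal A$ be the region of attraction of the ideal loop, and let $x^*,u^*,y^*$ be its trajectory from $x_0\in\mathcal A$. The controller actually used is
\begin{equation}\label{eq:ctrl}
u=\sum_{k=0}^{\nu}K_k\widehat y_k,\qquad y_{\mathrm m}(t)=y(t)+d(t)\quad(t\ge0),
\end{equation}
where the noise $d$ is measurable and bounded.

The initial state of the filters is specified by their input for $t<0$. They start \emph{from rest} if that input is zero. They start \emph{settled} if it is the Taylor polynomial $\sum_{k\le\nu}h_k(x_0)t^k/k!$. The settled start is a device for separating the effect of noise from the start-up peak. For a settled start with $x(0)=x_0$, define the worst-case error
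\[
\mathcal E(x_0,\sigma,\eps)=\sup_{\norm{d}\le\eps}\ \sup_{t\ge0}|y(t)-y^*(t)|,
\]
with the value $\infty$ if some solution escapes in finite time.

Define vector fields by
\[
X_{0,a}=g_a,\qquad X_{i+1,a}=[X_{i,a},f],
\]
and let $X_i$ be the matrix with columns $X_{i,1},\dots,X_{i,m}$. In an expression such as $[X_iv,X_jv']$, the vectors $v,v'\in\R^m$ are treated as constants. Let $\ell$ be the least $k\in\{0,\dots,2\nu-2\}$ for which some $[g_a,X_{k,b}]$ is not identically zero on $\R^N$. If there is no such $k$, put $\ell=2\nu-1$. The \emph{noise exponent} is
\begin{equation}\label{eq:kappa}
\kappa=\nu-\frac{\ell+1}{2}\in\Bigl\{0,\frac12,1,\dots,\nu-\frac12\Bigr\}.
\end{equation}
Peaks move the state far along some of these fields, so we also assume:
\begin{enumerate}
\item[(A3)] The fields $X_{i,a}$ with $i<\lfloor\ell/2\rfloor$ are complete.
\end{enumerate}
One more assumption is used only for lower bounds.
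\begin{enumerate}
\item[(A4)] $K_\nu$ has rank $m$, and the pair $(A,C)$ is observable.
\end{enumerate}

\begin{lemma}\label{lem:br}
Suppose that {\rm(A1)} holds.
\begin{enumerate}
\item[(a)] $[X_{i,a},X_{j,b}]$ vanishes if $i+j<\ell$, and equals $(-1)^i[g_a,X_{\ell,b}]$ if $i+j=\ell$. In particular, $\kappa=0$ if and only if all the columns of $X_0,\dots,X_{\nu-1}$ commute.
\item[(b)] $L_{X_{i,a}}h_k=0$ if $i+k<\nu$.
\item[(c)] Assumption {\rm(A3)} holds for every plant in controller form.
\end{enumerate}
\end{lemma}

All proofs are given in the appendix.

\section{General Output Feedback}

The main result describes the error in terms of $\kappa$.

\begin{theorem}\label{th:main}
Suppose that {\rm(A1)--(A3)} hold.
\begin{enumerate}
\item[(a)] For every compact $\mathcal K\subset\mathcal A$ there are $M,\delta_0,\underline\sigma>0$ such that
\[
\mathcal E(x_0,\sigma,\eps)\le M\Bigl(\eps+\eps^2\sigma^{2\kappa}+\frac1\sigma\Bigr)
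\]
whenever $x_0\in\mathcal K$, $\sigma\ge\underline\sigma$ and $\eps\sigma^\kappa\le\delta_0$.

\item[(b)] Suppose also that {\rm(A4)} holds and $\kappa>0$. For every $x_0\in\mathcal A$ at which some $[g_a,X_{\ell,b}]$ is nonzero, there are $c,M,\delta_0,\underline\sigma>0$ such that
\[
\mathcal E(x_0,\sigma,\eps)\ge c\,\eps^2\sigma^{2\kappa}-\frac M\sigma
\]
whenever $\sigma\ge\underline\sigma$ and $\eps\sigma^\kappa\le\delta_0$.

\item[(c)] Suppose that $\kappa=0$ and that the filters start from rest. There are $M,\lambda,\delta_0,\underline\sigma>0$ such that, for all $\sigma\ge\underline\sigma$ and $|x(0)|+\norm d\le\delta_0$, the solution exists for all $t\ge0$ and
\[
|y(t)|\le M\bigl(e^{-\lambda t}|x(0)|+\norm d\bigr).
\]
If in addition $d=0$, then $x(t)\to0$.
\end{enumerate}
\end{theorem}

For analytic plants this decides exactly when the ideal output is recovered.

\begin{corollary}\label{cor:iff}
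Let the plant be real analytic and satisfy {\rm(A1)--(A4)}. If $\kappa>0$, then for all $x_0$ in an open dense subset of $\mathcal A$, and all sequences $\sigma_j\to\infty$ and $\eps_j\ge0$,
\[
\mathcal E(x_0,\sigma_j,\eps_j)\to0\quad\Longleftrightarrow\quad\eps_j\sigma_j^\kappa\to0.
\]
Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $x_0\in\mathcal A$, $\mathcal E(x_0,\sigma,\eps)\to0$ as $\eps\to0$ and $\sigma\to\infty$, whatever the relation between $\eps$ and $\sigma$.
\item[(ii)] All the columns of $X_0,\dots,X_{\nu-1}$ commute.
\end{enumerate}
For the controller form \eqref{eq:cf} with $\nu=n-1$, they are also equivalent to:
\begin{enumerate}
\item[(iii)] There are smooth maps $a_0,\dots,a_{n-1}$ such that the plant equation can be written as
\[
u=\sum_{k=0}^{n-1}\frac{d^k}{dt^k}\,a_k(y,\dot y).
\]
\end{enumerate}
\end{corollary}

The improvement of the exponent from $\nu$ to $\kappa$ is lost if the input is saturated, even when the plant is linear.

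\begin{proposition}\label{prop:sat}
Consider \eqref{eq:cf} with $m=1$, $1\le\nu\le n-1$ and $K_\nu\ne0$. Use standard dirty derivatives from rest, let $x(0)=0$, and clip the input \eqref{eq:ctrl} to a fixed interval $[-U,U]$, $U>0$. There are $c,M>0$ such that, for every large $\sigma$, some noise with $\norm d\le M\sigma^{-\nu}$ gives $\sup_t|y(t)|\ge c$.
\end{proposition}

\begin{remark}
Theorem~\ref{th:main} bounds the output. The input can still be of order $\eps\sigma^\nu$, and some states can be large. The theorem describes when these excursions cancel, provided that the actuator delivers them.
\end{remark}

\section{An Adaptive Control Extension}

Consider \eqref{eq:cf} with $m=1$ and $\Gamma>0$. Choose $K_0,\dots,K_{n-1}$ so that $s^n-\sum_{k<n}K_ks^k$ is Hurwitz. The controller proposed in \cite{MFT} for an unknown constant gain is
\begin{equation}\label{eq:adapt}
\dot u=-\gamma\Bigl(\widehat y_n-\sum_{k=0}^{n-1}K_k\widehat y_k\Bigr).
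\end{equation}
It contains neither $\phi$ nor $\Gamma$. It has the form \eqref{eq:ctrl}, with $\nu=n$, for the \emph{extended plant} whose state is $(x,u)$ and whose input is $\dot u$. The additional derivative does not raise the noise exponent.

\begin{theorem}\label{th:adapt}
For every compact $\mathcal K\subset\R^{n+1}$ there is $\underline\gamma>0$ such that, for $\gamma>\underline\gamma$, the extended plant with the gains of \eqref{eq:adapt} satisfies {\rm(A1)--(A4)} and $\mathcal K\subset\mathcal A$. Its noise exponent equals that of \eqref{eq:cf} with $\nu=n-1$. Hence Theorem~\ref{th:main} applies to \eqref{eq:adapt} with this exponent.
\end{theorem}

\section{Regions of Attraction}

We now remove the noise and allow the gains to be chosen freely. Let $n\ge2$, and let $\rho_1,\dots,\rho_n:[0,\infty)\to[0,\infty)$ be convex functions with $\rho_j(0)=0$. Consider the class of scalar plants
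\begin{equation}\label{eq:class}
y^{(n)}=\phi(x)+u,\qquad |\phi(x)|\le\rho(x):=\sum_{j=1}^n\rho_j(|x_j|),
\end{equation}
with $\phi$ locally Lipschitz. For a nonzero $b\in[0,\infty)^n$, let $\mathcal B(b)=\prod_j[-b_j,b_j]$. A controller with a given initial state \emph{covers} $\mathcal B(b)$ if, for every plant in the class and every $x(0)\in\mathcal B(b)$, the solution exists for all $t\ge0$ and $x(t)\to0$. An LTI controller means a proper, finite-dimensional LTI system from $y$ to $u$. It may have any order and need not be stable.

Define
\[
a_b(\sigma)=\max_j b_j\sigma^{1-j},\qquad
\Theta(a,\sigma)=\sum_{j=1}^n\frac{\rho_j(a\sigma^{j-1})}{a\sigma^n},\qquad
J(b)=\inf_{\sigma>0}\Theta\bigl(a_b(\sigma),\sigma\bigr).
\]
The number $\Theta(a,\sigma)$ compares the nonlinearity with the input during a transient of amplitude $a$ and duration $1/\sigma$.

\begin{theorem}\label{th:roa}
There are $c>0$ and real numbers $k_0,\dots,k_{n-1}$, depending only on $n$, with the following properties.
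\begin{enumerate}
\item[(a)] If $J(b)\le1$, then for some $\sigma>0$ the controller
\begin{equation}\label{eq:one}
u=\sum_{j=0}^{n-1}k_j\sigma^{n-j}\,\widehat y_j,
\end{equation}
with standard dirty derivatives started from rest, covers $\mathcal B(cb)$.
\item[(b)] If some LTI controller, with some initial state, covers $\mathcal B(b)$, then $J(cb)\le1$. For this it is enough that the controller work for the two plants $\phi=\pm\rho$. If it starts from rest, the single plant $\phi=\rho$ is enough.
\item[(c)] Every box can be covered by an LTI controller if and only if every box can be covered by a controller \eqref{eq:one}, and this holds if and only if
\begin{equation}\label{eq:growth}
\liminf_{\sigma\to\infty}\ \sigma^{-n}\sum_{j=1}^n\rho_j(\sigma^{j-1})=0.
\end{equation}
\end{enumerate}
\end{theorem}

In this theorem the restriction $\sigma\ge1$ is dropped. By (a) and (b), whenever an LTI controller covers $\mathcal B(b)$, a controller \eqref{eq:one} covers $\mathcal B(c^2b)$. For powers $\rho_j(s)=s^{p_j}$ with $p_j\ge1$, condition \eqref{eq:growth} says that $(j-1)p_j<n$ for every $j$.

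\section{Examples}

\subsection{Noise exponents}
For a linear plant the $X_i=A^iB$ are constant, so $\kappa=0$. If $\nu=1$, then $\kappa=0$ exactly when the input fields commute. This holds for all single-input plants. It also holds for mechanical systems whose input fields act on the velocities and depend only on the positions. On the other hand, the plant $\ddot y_1=u_1$, $\ddot y_2=u_2+\dot y_2u_1$ has $\kappa=1/2$.

In the next three examples $m=1$ and $\nu=n-1$, and $e_i$ denotes the $i$-th coordinate field.

\emph{Nonlinear drift.} Let $y^{(n)}=\phi(x_1,\dots,x_j)+u$, with $j\ge2$ and $\phi$ not affine in $x_j$. Then $X_i=e_{n-i}$ for $i\le n-j$, and $[X_{n-j},X_{n-j+1}]=(\partial^2\phi/\partial x_j^2)e_n$. Hence $\ell=2(n-j)+1$ and $\kappa=j-2$.

\emph{Output-dependent gain.} Let $y^{(n)}=\beta(y)u$, with $\beta$ positive and nonconstant. With $e_0=0$, induction gives
\[
X_k=\sum_{j=0}^k(-1)^j\binom kj(L_f^j\beta)\,e_{n-k+j}\qquad(k\le n).
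\]
Thus $[X_0,X_k]=0$ for $k<n-1$, and $[X_0,X_{n-1}]=((-1)^{n-1}-1)\beta\beta'e_n$. For odd $n$, the $e_{n-1}$ component of $[X_0,X_n]$ is $n\beta\beta'$. It follows that $\kappa=\lfloor n/2\rfloor-1$. From order four on, any dependence of the gain on the output makes $\kappa$ positive.

\emph{Elastic joint.} Consider a link with angle $y$, driven through a spring by a motor with angle $\theta$:
\[
\ddot y=-\sin y-b_1(\dot y)+\theta-y,\qquad \ddot\theta=y-\theta-b_2(\dot\theta)+u.
\]
If the motor friction $b_2$ is linear, eliminating $\theta$ gives the form (iii) of Corollary~\ref{cor:iff}, so $\kappa=0$ for every smooth link friction $b_1$. If $b_2''\not\equiv0$, then $\ell=1$ and $\kappa=2$.

\subsection{Bounded regions of attraction}
For $\ddot y=\dot y^2+u$, condition \eqref{eq:growth} fails. Here inequality \eqref{eq:key} below reads $(1+L)\theta\ge|L|b_1+\theta^2$, and it can be applied at a point where $|L|=1$. Hence, if $b_1>1$, no LTI controller started from rest brings both initial states $(\pm b_1,0)$ to the origin.

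Initializing the controller from the first measurement does not remove the obstruction at higher orders. On a box with $b_1=0$, such a controller has a fixed initial state. For $y^{(3)}=\pm\ddot y^2+u$ one has $J(0,R,R)\ge R$, so Theorem~\ref{th:roa}(b) bounds the boxes $\mathcal B(0,R,R)$ that one LTI controller can handle for both signs.

\section{Conclusion}

Under the stated assumptions, the noise tolerance of unsaturated dirty derivatives is set by the first nonvanishing bracket $[g_a,\mathrm{ad}_f^\ell g_b]$. For integrator chains with a separable convex growth bound, dirty derivatives cover boxes within a constant factor of the best that any LTI controller covers. The two results expose a trade-off. Beyond the growth condition \eqref{eq:growth}, large boxes require a departure from LTI control, but the usual departure, saturation, lowers the admissible noise from $\sigma^{-\kappa}$ to $\sigma^{-\nu}$. Stochastic noise and growth bounds that are not separable are not treated here.

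\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:br}}
(a) We use induction on $k=i+j\le\ell$. If all brackets of total index $k-1$ vanish, bracketing them with $f$ gives
\begin{equation}\label{eq:jacobi}
[X_{i+1,a},X_{j,b}]+[X_{i,a},X_{j+1,b}]=0\qquad(i+j=k-1).
\end{equation}
Hence the brackets of total index $k$ equal $(-1)^i[g_a,X_{k,b}]$, and they vanish if $k<\ell$. If $\ell\le2\nu-2$, we can write $\ell=i+j$ with $i,j\le\nu-1$. This gives the last assertion.

(b) This follows from (A1) by induction on $i$, using
\begin{equation}\label{eq:lie}
L_{X_{i+1,a}}h_k=L_{X_{i,a}}h_{k+1}-L_fL_{X_{i,a}}h_k.
\end{equation}

(c) In controller form, (A1) means $\nu\le n-1$. By \eqref{eq:lie}, the block $L_{X_i}x_k$ of $X_i$ is zero for $i+k<n$ and equals $\Gamma$ for $i+k=n$. Thus the columns of $X_0,\dots,X_j$ span the directions of $x_{n-j},\dots,x_n$.

Let $q'=\lfloor\ell/2\rfloor$ and $i<q'$. Applying $[X_{i,a},X_{q',b}]=0$ to $x_{n-q'}$ gives $L_{X_{i,a}}\Gamma=0$. If $k\ge n-i$ and $j\le n-k$, then $j<q'$, and therefore
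\[
L_{X_{j,b}}\bigl(L_{X_{i,a}}x_k\bigr)=L_{X_{i,a}}\bigl(L_{X_{j,b}}x_k\bigr)=0.
\]
So the $k$-th block of $X_{i,a}$ depends only on $x_1,\dots,x_{k-1}$. Such a field is integrated by successive quadratures and is complete. \qed

\subsection{Proof of Theorem~\ref{th:main}}
Put
\[
q=\lceil\ell/2\rceil,\qquad r=\nu-q,\qquad\delta=\eps\sigma^\kappa.
\]
Then $\kappa=r$ if $\ell$ is odd, and $\kappa=r-\frac12$ if $\ell$ is even. We assume $\delta\le1$. The constants in $O(\cdot)$ do not depend on $\sigma$, $\eps$, $d$, $t$ or $x_0\in\mathcal K$. The ideal trajectories from $\mathcal K$ stay in a compact set and tend to zero uniformly.

\medskip
\emph{Step 1: splitting the input.}
Extend $y^*$ to $t<0$ by its Taylor polynomial of degree $\nu$. Let $e=y-y^*$ for $t\ge0$, and let $e=d=0$ for $t<0$. By (A1), $e$ is of class $C^\nu$ across $t=0$. For $t\ge0$,
\[
u=u^*+\varrho+\sum_{k=0}^\nu K_kD^k\Lambda_k(e+d),\qquad
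\varrho=\sum_{k=0}^\nu K_k(\Lambda_k-1)D^ky^*.
\]
By \eqref{eq:filter}, $\varrho=O(1/\sigma)$. We therefore have $u=u^*+\sum_{i=0}^qD^iw_i$, where
\begin{equation}\label{eq:w}
\begin{aligned}
w_0&=\varrho+\sum_{k=0}^rK_kD^k\Lambda_k(e+d),\\
w_i&=K_{r+i}D^r\Lambda_{r+i}(e+d)\qquad(1\le i\le q).
\end{aligned}
\end{equation}
For $0\le i<q$ define
\[
v_i=\sum_{k=i+1}^qD^{k-i-1}w_k.
\]
Each $v_i$ is the output of a strictly proper stable filter driven by $e+d$. So it is locally Lipschitz and $v_i(0)=0$. If $q\ge1$, then
\begin{equation}\label{eq:v}
u-\dot v_0=u^*+w_0,\qquad v_{i-1}-\dot v_i=w_i\quad(1\le i<q),\qquad v_{q-1}=w_q.\end{equation}

\medskip
\emph{Step 2: removing the peaks.}
The columns of $X_0,\dots,X_{q-1}$ commute, because $2q-2<\ell$. Define $z$ by
\[
x=\Psi_v(z),\qquad\Psi_v=\exp(X_0v_0)\circ\dots\circ\exp(X_{q-1}v_{q-1}),
\]
with $z=x$ if $q=0$. Then $z(0)=x_0$. By (A3), all these flows are globally defined, except possibly the last one when $\ell$ is odd. We will use that flow only for small $v_{q-1}=w_q$.

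The map $\Psi_v$ preserves $X_0,\dots,X_{q-1}$, and $\partial\Psi_v/\partial v_i=X_i\circ\Psi_v$. By \eqref{eq:pull},
\[
\Psi_v^*f=f+\sum_{i=0}^{q-1}X_{i+1}v_i+R(\cdot,v_{q-1}).
\]
If $\ell$ is even, then $R=0$, since the columns of $X_q$ commute with those of $X_0,\dots,X_{q-1}$. If $\ell$ is odd, then
\begin{equation}\label{eq:R}
R(z,w)=\tfrac12[X_{q-1}w,X_qw](z)+O(|w|^3).
\end{equation}
Differentiating $x=\Psi_v(z)$ gives $\dot z=\Psi_v^*f+X_0u-\sum_{i<q}X_i\dot v_i$. With $X=[X_0\ \cdots\ X_q]$ and $w=(w_0,\dots,w_q)$, the identities \eqref{eq:v} turn this into
\begin{equation}\label{eq:z}
\dot z=f(z)+G(z)u^*+X(z)w+R(z,w_q).
\end{equation}
By Lemma~\ref{lem:br}(b), the functions $h_0,\dots,h_r$ are invariant under $\Psi_v$. Thus
\begin{equation}\label{eq:e}
e^{(k)}=h_k(z)-h_k(x^*)\qquad(0\le k\le r).
\end{equation}
This is the reason for the splitting \eqref{eq:w}: the derivatives of $e$ that enter $w$ are unaffected by the peaks.

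\medskip
\emph{Step 3: the size of the signals.}
Let $\zeta=z-x^*$, and fix a small $Z_0>0$. Let $[0,t_*)$ be the maximal interval on which the solution exists, $z$ is defined, and $|\zeta|<Z_0$. Let $Z$ be the supremum of $|\zeta|$ on this interval. All estimates below refer to it.

Write $w=w^e+w^d+(\varrho,0,\dots,0)$, separating the terms of \eqref{eq:w} that contain $e$ from those that contain $d$. Let $H=(H_0,\dots,H_q)$, where
\[
H_0=\sum_{k=0}^rK_kh_k,\qquad H_i=K_{r+i}h_r\quad(1\le i\le q).
\]
By \eqref{eq:filter} and \eqref{eq:e}, there is a locally Lipschitz signal $\mu$ with
\begin{equation}\label{eq:we}
w^e=H(z)-H(x^*)+\dot\mu=O(Z),\qquad \mu=O(Z/\sigma),\qquad\mu(0)=0.
\end{equation}
If $r=0$, put $V=0$. If $r\ge1$, define $V=(V_0,\dots,V_q)$ by
\[
V_0=\sum_{k=1}^rK_kD^{k-1}\Lambda_kd,\qquad V_i=K_{r+i}D^{r-1}\Lambda_{r+i}d\quad(1\le i\le q).
\]
In both cases $V(0)=0$, $V=O(\eps\sigma^{r-1})$ and $\dot V=O(\eps\sigma^r)$. In particular,
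\begin{equation}\label{eq:wd}
w^d=\dot V+O(\eps),\qquad V=O(\delta\sigma^{-1/2}),\qquad |V||\dot V|=O(\delta^2).
\end{equation}
If $\ell$ is odd, then $q\ge1$, $w^d=O(\delta)$ and $w_q=w_q^d+O(Z)$. We take $Z_0$ and $\delta_0$ so small that $\exp(X_{q-1}w_q)$ is defined, for all such $w_q$, on a fixed compact neighborhood of the ideal trajectories that contains $z$.

\medskip
\emph{Step 4: the linear part.}
Define
\[
A_1(t)=\partial f(x^*)+\sum_au_a^*\,\partial g_a(x^*)+X(x^*)\,\partial H(x^*).
\]
This matrix is bounded. As $t\to\infty$ it converges, uniformly over $x_0\in\mathcal K$, to
\[
A_\infty=A+B\sum_{k=0}^rK_kCA^k+\sum_{i=1}^qA^iBK_{r+i}CA^r.
\]
We claim that $A_\infty$ is similar to $A^\circ=A+B\sum_{k\le\nu}K_kCA^k$, which is Hurwitz by (A2). Apply the substitution of Steps 1 and 2 to the linearized plant, with $\Lambda_k=1$, $d=0$ and $x^*=0$. It takes the form $z=Tx$, where
\[
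T=I-\sum_{i=0}^{q-1}A^iBS_i,\qquad S_i=\sum_{k=i+1}^qK_{r+k}CA^{r+k-i-1}.
\]
By \eqref{eq:z} and \eqref{eq:e}, it maps solutions of $\dot x=A^\circ x$ to solutions of $\dot z=A_\infty z$. Hence $TA^\circ=A_\infty T$. By (A1), $CA^kB=0$ for $k<\nu$, so $S_iA^jB=0$ for $j\le i$. It follows that $I-T$ is nilpotent, and $T$ is invertible. This proves the claim. We also have $CT=C$.

Let $\Phi(t,s)$ be the transition matrix of $A_1$. A quadratic Lyapunov function for $A_\infty$ works for $A_1(t)$ after a fixed time. So there is $\lambda>0$ such that
\begin{equation}\label{eq:Phi}
\Phi(t,s)=O\bigl(e^{-2\lambda(t-s)}\bigr)\qquad(t\ge s\ge0).
\end{equation}

\medskip
\emph{Step 5: proof of (a).}
Set
\[
\xi=\zeta-X(z)V-X(x^*)\mu.
\]
Then $\xi(0)=0$ and $\xi-\zeta=O(\delta\sigma^{-1/2}+Z/\sigma)$. Let $\alpha,\beta$ index the columns of $X$ and the corresponding components of $V$. By \eqref{eq:we},
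\[
X(z)w^e-X(x^*)\dot\mu=X(x^*)\,\partial H(x^*)\zeta+O(Z^2).
\]
Together with \eqref{eq:z} and \eqref{eq:wd}, this gives
\[
\dot\xi=A_1\zeta+R(z,w_q)-\sum_\alpha\bigl(\partial X_\alpha(z)\dot z\bigr)V_\alpha+O\Bigl(Z^2+\frac Z\sigma+\eps+\frac1\sigma\Bigr).
\]
Now substitute $\dot z=X(z)\dot V+O(1)$ and \eqref{eq:R}, and evaluate the coefficients at $x^*$. We obtain
\begin{equation}\label{eq:xi}
\dot\xi=A_1\xi+Q+O\Bigl(Z\bigl(Z+\delta+\sigma^{-1}\bigr)+\delta^3+\delta\sigma^{-1/2}+\eps+\sigma^{-1}\Bigr),
\end{equation}
where
\begin{equation}\label{eq:Q}
Q=-\sum_{\alpha,\beta}\bigl((\partial X_\alpha)X_\beta\bigr)(x^*)\,V_\alpha\dot V_\beta
+\tfrac12\bigl[X_{q-1}w^d_q,X_qw^d_q\bigr](x^*).
\end{equation}
The last term is present only when $\ell$ is odd. In both cases $Q=O(\delta^2)$.

Variation of constants, \eqref{eq:Phi}, and the inequality $\delta\sigma^{-1/2}\le\delta^2+\sigma^{-1}$ now yield
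\[
Z\le M_1Z\bigl(Z+\delta+\sigma^{-1}\bigr)+M_1\bigl(\eps+\delta^2+\sigma^{-1}\bigr).
\]
The same $M_1$ works if $Z_0$ and $\delta_0$ are decreased. First fix $Z_0\le1/(4M_1)$. Then choose $\delta_0$ and $1/\underline\sigma$ small enough. Since $\eps\le\delta$, we get
\begin{equation}\label{eq:Zb}
Z\le2M_1\bigl(\eps+\delta^2+\sigma^{-1}\bigr)\le Z_0/2.
\end{equation}
In particular, $y=h(z)$ is bounded on $[0,t_*)$. For fixed $\sigma$, so are the filter states, $u$, $v$, $\dot z$ and $x=\Psi_v(z)$. If $t_*$ were finite, the solution and the relation $x=\Psi_v(z)$ would extend past $t_*$ with $|\zeta|<Z_0$. Hence $t_*=\infty$, and (a) follows from \eqref{eq:e} and \eqref{eq:Zb}.

\medskip
\emph{Step 6: proof of (b).}
Since $\kappa\ge1/2$, we have $r\ge1$ and $\eps\le\delta\sigma^{-1/2}$. Thus \eqref{eq:Zb} gives $Z=O(\delta^2+\sigma^{-1})$, and \eqref{eq:xi} gives
\begin{equation}\label{eq:expansion}
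e(t)=\int_0^t\partial h(x^*(t))\,\Phi(t,s)Q(s)\,ds+O\bigl(\delta^3+\delta\sigma^{-1/2}+\sigma^{-1}\bigr).
\end{equation}

We first choose $\eta,\eta'\in\R^m$ and a vector field $Y$ with $Y(x_0)\ne0$. If $\ell=2q$, Lemma~\ref{lem:br}(a) allows us to take $Y=[X_q\eta,X_q\eta']$. If $\ell=2q-1$, the bilinear map $(\eta,\eta')\mapsto[X_{q-1}\eta,X_q\eta'](x_0)$ is nonzero, and it is symmetric by \eqref{eq:jacobi}. We can therefore take $Y=[X_{q-1}\eta,X_q\eta]$, and we put $\eta'=0$.

The pair $(A^\circ,C)$ is observable. Indeed, if the output of the linearized ideal loop vanishes identically, so does its input, and (A4) applies. By Step 4, $(A_\infty,C)$ is observable. The observability Gramian of $(A_1(\cdot),\partial h(x^*(\cdot)))$ on $[t,t+1]$ is therefore positive definite for large $t$. Consequently there is $t_1>0$ with
\[
\partial h(x^*(t_1))\,\Phi(t_1,0)Y(x_0)\ne0.
\]
By continuity, there is a smooth function $\chi$, supported in $(0,t_1)$ and close to $t=0$, such that
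\[
I:=\int_0^{t_1}\chi(s)^2\,\partial h(x^*(t_1))\,\Phi(t_1,s)Y(x^*(s))\,ds\ne0.
\]

Choose $\omega>0$ with $F_\nu(\mathrm i\omega)\ne0$, let $K_\nu^+$ be a right inverse of $K_\nu$, and take
\[
d(t)=c_0\eps\,\chi(t)K_\nu^+\bigl(\eta\cos\omega\sigma t+\eta'\sin\omega\sigma t\bigr),
\]
where $c_0>0$ is fixed so that $\norm d\le\eps$. For a proper stable rational function $P$, the filter $P(s/\sigma)$ maps $\chi(t)e^{\mathrm i\omega\sigma t}$ to $P(\mathrm i\omega)\chi(t)e^{\mathrm i\omega\sigma t}+O(1/\sigma)$. This follows from the convolution formula, because $\chi$ is Lipschitz. Hence, for a constant $c_1>0$ and a phase $\vartheta=\omega\sigma t+\vartheta_0$,
\begin{align*}
V_q&=c_1\eps\sigma^{r-1}\bigl(\chi\,(\eta\cos\vartheta+\eta'\sin\vartheta)+O(1/\sigma)\bigr),\\
\dot V_q&=c_1\omega\eps\sigma^{r}\bigl(\chi\,(-\eta\sin\vartheta+\eta'\cos\vartheta)+O(1/\sigma)\bigr).
\end{align*}
When $q=0$, the terms of $V_0$ with $k<\nu$ are absorbed in these remainders.

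Suppose that $\ell$ is odd. The sum in \eqref{eq:Q} is then $O(\delta^2/\sigma)$, and $w_q^d=\dot V_q$. So
\[
Q=\tfrac12c_1^2\omega^2\delta^2\chi^2\sin^2\vartheta\;Y(x^*)+O(\delta^2/\sigma).
\]
In \eqref{eq:expansion} at $t=t_1$, integration by parts replaces $\sin^2\vartheta$ by $1/2$, with an error $O(\delta^2/\sigma)$.

Suppose that $\ell$ is even. Write
\[
V_\alpha\dot V_\beta=\tfrac12D(V_\alpha V_\beta)+\tfrac12\bigl(V_\alpha\dot V_\beta-V_\beta\dot V_\alpha\bigr).
\]
After integration by parts, the first term contributes $O(\norm V^2)=O(\delta^2/\sigma)$ to \eqref{eq:expansion}. The second contributes $\frac12\sum_{\alpha,\beta}[X_\alpha,X_\beta](x^*)V_\alpha\dot V_\beta$ to $Q$. By Lemma~\ref{lem:br}(a), only pairs of columns of $X_q$ remain in this sum, which therefore equals
\[
\tfrac12\bigl[X_qV_q,X_q\dot V_q\bigr](x^*)=\tfrac12c_1^2\omega\delta^2\chi^2\,Y(x^*)+O(\delta^2/\sigma).
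\]

In both cases there is $c_2>0$ such that
\[
e(t_1)=c_2\delta^2I+O\bigl(\delta^3+\delta\sigma^{-1/2}+\sigma^{-1}\bigr).
\]
Decrease $\delta_0$ to absorb the term $\delta^3$, and apply Young's inequality to $\delta\sigma^{-1/2}$. This gives $|e(t_1)|\ge c\delta^2-M/\sigma$.

\medskip
\emph{Step 7: proof of (c).}
Now $q=\nu$ and $r=0$. Let $\eps=\norm d$. Repeat Steps 1--4 with $x^*=0$, $u^*=0$ and $\varrho=0$, and with $e=y$ extended by zero to $t<0$. Since $r=0$, no derivative of $e$ occurs in \eqref{eq:w}, so the jump of $e$ at $t=0$ does not affect those steps. We have $V=0$, $A_1=A_\infty$ and $z(0)=x(0)$.

Let $\varpi(t)=e^{-\lambda t}|x(0)|+\eps$, which we may assume positive, and redefine
\[
Z(t)=\sup_{0\le s\le t}|z(s)|/\varpi(s).
\]
Since $\varpi(t-\tau)\le e^{\lambda\tau}\varpi(t)$, the filters $\Lambda_k$ and $\widetilde\Lambda_k$ are bounded in this weighted norm, uniformly for large $\sigma$. While $z$ and $w$ remain small, we therefore have
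\[
w^e=O(Z\varpi),\qquad w^d=O(\varpi),\qquad\mu=O(Z\varpi/\sigma).
\]
For $\xi=z-X(0)\mu$, equation \eqref{eq:z} becomes
\[
\dot\xi=A_\infty\xi+O\Bigl(\bigl(1+Z/\sigma+\varpi(0)(1+Z)^2\bigr)\varpi\Bigr),\qquad\xi(0)=x(0).
\]
By \eqref{eq:Phi}, there is $M_2\ge1$ with
\[
Z\le M_2\bigl(1+Z/\sigma+\varpi(0)(1+Z)^2\bigr).
\]
For large $\sigma$ and small $\varpi(0)$, this excludes the value $Z=2M_2$. Since $Z$ is continuous and $Z(0)\le1$, it stays below $2M_2$, and $z$ and $w$ do remain small. The solution is global as in Step 5, and $y=h(z)$ satisfies the stated bound. If $d=0$, then $z$ and $v$ tend to zero, and so does $x=\Psi_v(z)$. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}
If $\kappa>0$, some analytic field $[g_a,X_{\ell,b}]$ is not identically zero, so it is nonzero on an open dense set. The first assertion follows from Theorem~\ref{th:main}(a),(b), because $\mathcal E$ is nondecreasing in $\eps$. Taking $\eps_j=\sigma_j^{-\kappa}$ shows that (i) then fails. If $\kappa=0$, Theorem~\ref{th:main}(a) gives (i). By Lemma~\ref{lem:br}(a), (i) and (ii) are equivalent. The rest of the proof uses only smoothness.

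Assume (ii) for the controller form with $\nu=n-1$. The columns of $X_0,\dots,X_{n-2}$ form a commuting frame on each affine space $\{y=\text{const}\}$, so the dual one-forms are closed on that space. Integrating them from $(y,0,\dots,0)$ gives smooth $\R^m$-valued maps $\psi_1,\dots,\psi_{n-1}$ such that, for $i\le n-2$, $L_{X_i}\psi_k$ is the identity if $k=i+1$ and is zero otherwise. Put $\psi_0=0$ and
\[
a_{k-1}=\psi_{k-1}-L_f\psi_k\quad(1\le k\le n-1),\qquad a_{n-1}=\psi_{n-1}.
\]
For $i\le n-3$ we have $L_{X_i}L_f\psi_k=L_{X_{i+1}}\psi_k=L_{X_i}\psi_{k-1}$. So every $a_k$ is annihilated by $X_0,\dots,X_{n-3}$ and depends only on $(y,\dot y)$. Along trajectories,
\begin{equation}\label{eq:psi}
u=a_0+\dot\psi_1,\qquad\psi_k=a_k+\dot\psi_{k+1}\quad(1\le k\le n-2),\qquad\psi_{n-1}=a_{n-1}.
\end{equation}
This is (iii).

Conversely, assume (iii), and define $\psi_{n-1},\dots,\psi_1$ by the last two relations in \eqref{eq:psi}. Comparing the coefficients of $y^{(n)}$ gives $\partial a_{n-1}/\partial\dot y=\Gamma^{-1}$. Hence $(y,\psi_{n-1},\dots,\psi_1)$ has an invertible block triangular Jacobian and is a coordinate system near every point. In these coordinates, $\dot y$ and the $a_k$ are functions of $(y,\psi_{n-1})$. By \eqref{eq:psi}, $X_i=\partial/\partial\psi_{i+1}$ for $i\le n-2$, and these fields commute. \qed

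\subsection{Proof of Proposition~\ref{prop:sat}}
Choose $\tau>0$ such that $|x|\le1$ on $[0,\tau]$ for every input with $|u|\le U$. On this interval the noise-free part $\sum_kK_k\Lambda_ky^{(k)}$ of \eqref{eq:ctrl} is bounded by a constant $U_1$ independent of $\sigma$.

Let $P$ be a smooth $1$-periodic function that vanishes near the integers and satisfies $P^{(\nu)}=U+U_1+1$ on $[1/8,7/8]$. For $t\ge0$ take
\[
d(t)=K_\nu^{-1}\sigma^{-\nu}(1+D/\sigma)^\nu\bigl[P(\sigma t)\bigr].
\]
Then $\norm d=O(\sigma^{-\nu})$, and the noise contributes $P^{(\nu)}(\sigma t)+O(1/\sigma)$ to \eqref{eq:ctrl}. For large $\sigma$ we get $u=U$ during at least three quarters of each period. Hence
\[
\liminf_{\sigma\to\infty}\int_0^\tau u\,dt\ge U\tau/2.
\]
Suppose that $y\to0$ uniformly on $[0,\tau]$ along a sequence $\sigma\to\infty$. The states are uniformly Lipschitz, and their components are successive derivatives of $y$, so $x\to0$ uniformly. Integrating \eqref{eq:cf} then gives $\Gamma(0)\int_0^\tau u\,dt\to0$, a contradiction. \qed

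\subsection{Proof of Theorem~\ref{th:adapt}}
The diffeomorphism $(x,u)\mapsto(x,\phi(x)+\Gamma(x)u)$ puts the extended plant in controller form of order $n+1$. This gives (A1), (A3) and (A4).

Let $\eta=y^{(n)}-\sum_{k<n}K_ky^{(k)}$. With exact derivatives the closed loop is
\[
\dot x=A_Kx+e_n\eta,\qquad\dot\eta=-\gamma\Gamma(x)\eta+\psi(x,\eta),
\]
where $A_K$ is Hurwitz and $\psi$ is smooth, independent of $\gamma$, and zero at the origin. Let $A_K^\top P+PA_K=-I$ and $W=x^\top Px+\eta^2$. On a sublevel set of $W$ that contains $\mathcal K$, there are constants $c,M>0$ independent of $\gamma$ such that
\[
\dot W\le-|x|^2+M|\eta|\bigl(|x|+|\eta|\bigr)-c\gamma\eta^2.
\]
The right side is negative definite for large $\gamma$. This proves (A2) and $\mathcal K\subset\mathcal A$.

Let $X_k$ and $\ell$ belong to the original plant, and let $\widetilde X_k$ be the fields of the extended plant. The extended drift is $f+uX_0$ and $\widetilde X_0=\partial/\partial u$. By induction,
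\[
\widetilde X_{k+1}=X_k\quad(0\le k\le\ell),\qquad\widetilde X_{\ell+2}=X_{\ell+1}+u[X_\ell,X_0].
\]
Since $[\widetilde X_0,\widetilde X_k]=\partial\widetilde X_k/\partial u$, the index of the extended plant is $\ell+2$. This also holds when $\ell$ has its maximal value $2n-3$. Its exponent is $n-(\ell+3)/2=(n-1)-(\ell+1)/2$. \qed

\subsection{Proof of Theorem~\ref{th:roa}}
By convexity, $\rho_j(s)/s$ is nondecreasing, so $\Theta$ is nondecreasing in $a$. For $M\ge1$, monotonicity of the $\rho_j$ and the inequality $a_b(M\sigma)\le a_b(\sigma)$ give
\begin{equation}\label{eq:scale}
\Theta(M^{1-n}a,M\sigma)\le\frac{\Theta(a,\sigma)}M,\qquad J(M^{1-n}b)\le\frac{J(b)}M.
\end{equation}

\medskip
\emph{Proof of (a).}
Take a linear feedback of $y,\dots,y^{(n-1)}$ that stabilizes $y^{(n)}=u$, and substitute standard dirty derivatives, realized with the states $\Lambda_1y,\dots,\Lambda_{n-1}y$. As the bandwidth tends to infinity, $n$ closed-loop eigenvalues tend to the ideal ones. The other $n-1$, divided by the bandwidth, tend to $-1$. So the loop is stable at some bandwidth, as in \cite{MFT}. After rescaling time, we obtain $k_0,\dots,k_{n-1}$ for which \eqref{eq:one} stabilizes the chain at $\sigma=1$.

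For any $\sigma>0$, let
\[
\xi=\bigl(x_1,\sigma^{-1}x_2,\dots,\sigma^{1-n}x_n,\ \Lambda_1y,\dots,\Lambda_{n-1}y\bigr).
\]
The loop formed by \eqref{eq:class} and \eqref{eq:one} is
\[
\dot\xi=\sigma\bigl(A_0\xi+e_n\sigma^{-n}\phi(x)\bigr),
\]
where $A_0$ is a fixed Hurwitz matrix. If $|\xi|\le a$, then $|\sigma^{-n}\phi(x)|\le\Theta(a,\sigma)|\xi|$. A quadratic Lyapunov function for $A_0$ gives constants $\theta_0,c_0\in(0,1)$, depending only on $n$, such that $\xi(t)\to0$ whenever $\Theta(a,\sigma)\le\theta_0$ and $|\xi(0)|\le c_0a$.

If $J(b)\le1$, choose $\sigma_1$ with $\Theta(a_b(\sigma_1),\sigma_1)\le2$. Put
\[
M=2/\theta_0,\qquad\sigma=M\sigma_1,\qquad a=M^{1-n}a_b(\sigma_1).
\]
By \eqref{eq:scale}, $\Theta(a,\sigma)\le\theta_0$. For $x(0)\in\mathcal B(cb)$ and filters at rest, $|\xi(0)|\le\sqrt n\,c\,a_b(\sigma_1)$. So every $c\le c_0M^{1-n}/\sqrt n$ works.

\medskip
\emph{Proof of (b).}
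For a bounded signal $w$ and $s>0$, let
\[
\overline w=s\int_0^\infty e^{-st}w(t)\,dt.
\]
This is an average with respect to a probability measure. Write the transfer function of the controller as $-s^nL(s)$, so that $L(s)\to0$ as $s\to\infty$. Write the Laplace transform of its free response as $s^{n-1}E(s)$. The rational function $E$ depends neither on the plant nor on $x(0)$, and $E=0$ for a start from rest.

Along a convergent trajectory, $\overline x_{i+1}=s(\overline x_i-x_i(0))$ for $i<n$. Put $\pi_i=x_i(0)s^{1-i}$. Transforming $\dot x_n=\phi+u$ gives
\begin{equation}\label{eq:laplace}
(1+L)\,\overline x_1-\sum_{i=1}^n\pi_i=s^{-n}\,\overline{\phi(x)}+E.
\end{equation}
This holds for large $s$. Since $x$ is bounded, analytic continuation extends it to every $s>0$ that is not a pole of $L$ or $E$.

Fix such an $s$ and an index $j$. Choose $\varsigma\in\{1,-1\}$ with $\varsigma E(s)\ge0$, taking $\varsigma=1$ if $E(s)=0$, and use the plant $\phi=\varsigma\rho$. Let $\theta=\overline x_1-\sum_{i<j}\pi_i$, so that $\overline x_j=s^{j-1}\theta$. Jensen's inequality gives $\overline{\rho(x)}\ge\rho_j(s^{j-1}|\theta|)$. Hence \eqref{eq:laplace} implies
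\begin{equation}\label{eq:key}
\varsigma(1+L)\theta\ \ge\ \varsigma\Bigl(\sum_{i\ge j}\pi_i-L\sum_{i<j}\pi_i\Bigr)+s^{-n}\rho_j\bigl(s^{j-1}|\theta|\bigr).
\end{equation}
Take $x(0)=\pm b_ie_i$, where $i$ attains the maximum in $a_b(s)$. With the appropriate sign,
\begin{equation}\label{eq:key2}
|1+L|\,|\theta|\ \ge\ \min\{1,|L|\}\,a_b(s)+s^{-n}\rho_j\bigl(s^{j-1}|\theta|\bigr).
\end{equation}

For $j=1$, \eqref{eq:key} gives the stronger bound $|1+L|\,|\overline x_1|\ge a_b(s)$. Only finitely many trajectories are used, and each tends to zero. So $\overline x_1\to0$ as $s\to0$, while $a_b(s)\ge\max_ib_i>0$ for $s\le1$. Thus $|L(s)|\to\infty$ as $s\to0$. Since $L(\infty)=0$, there is $s>0$, not a pole of $E$, with $1/2<|L(s)|<1$.

At this $s$, \eqref{eq:key2} gives $|\theta|\ge a_b(s)/4$ and $\rho_j(s^{j-1}|\theta|)\le2s^n|\theta|$. By monotonicity, the $j$-th term of $\Theta(a_b(s)/4,s)$ is at most $2$. This holds for every $j$, so $J(b/4)\le2n$. By \eqref{eq:scale}, $J(cb)\le1$ for every $c\le(2n)^{1-n}/4$.

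\medskip
\emph{Proof of (c).}
By (a) and (b), either covering property is equivalent to $J(R,\dots,R)\le1$ for all $R\ge1$. Condition \eqref{eq:growth} says that $\liminf_{\sigma\to\infty}\Theta(1,\sigma)=0$.

Suppose that $\Theta(1,\sigma_k)\to0$ with $\sigma_k\to\infty$, and let $b=(R,\dots,R)$. For large $k$ we have $a_b(\sigma_k/R)=R$, and
\[
\Theta(R,\sigma_k/R)\le R^{n-1}\bigl(\sigma_k^{-n}\rho_1(R)+\Theta(1,\sigma_k)\bigr)\longrightarrow0.
\]
So $J(b)=0$.

Conversely, suppose that $J(R,\dots,R)\le1$ for all $R\ge1$. We may assume that some $\rho_j$ is not identically zero. Choose $\sigma_R$ with $\Theta(a_b(\sigma_R),\sigma_R)\le2$. Since $a_b(\sigma)\sigma^{j-1}\ge R$, the $j$-th term gives
\[
\sigma_R^{\,n+1-j}\ge\frac{\rho_j(R)}{2R}.
\]
So $\sigma_R$ is bounded away from zero as $R\to\infty$. Let $M=R^{1/(n-1)}$. Since $a_b(\sigma_R)\ge R$, \eqref{eq:scale} gives $\Theta(1,M\sigma_R)\le2/M$. As $R\to\infty$, this bound tends to zero and $M\sigma_R\to\infty$. This proves \eqref{eq:growth}. \qed

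\end{document}
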